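# Sharp Thresholds for Efficiently Learning Linear Separators with Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awasthi, Balcan and Long showed how to learn linear separators to error $\epsilon$ in polynomial time under malicious noise of rate $\Omega(\epsilon)$. We determine exactly how far the noise rate can be raised when the distribution is Gaussian or uniform on the ball.

For every $\epsilon<1/2$ and $j\ge1$ we give an explicit threshold $\eta_j(\epsilon)$. Below it, a polynomial-time proper learner succeeds with $O(d^j)$ examples. Above it, every statistical query learner making polynomially many queries needs the accuracy of $\tilde\Omega(d^{j+1})$ examples. For beating random guessing, the exponent jumps from 1 to 2 at noise rate $1/(1+\sqrt{\pi/2})$, from 2 to 3 at $1/(1+\sqrt{\pi/3})$, and infinitely many more times before $1/2$. Thus the statistical limit can be approached at every fixed $\epsilon$, but no single polynomial suffices for all $\epsilon$.

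The barrier does not apply to labels. At every noise rate below $1/2$, a polynomial-time active learner beats random guessing with $O(d)$ labels.

## 1. Introduction

**Overview.** Awasthi, Balcan and Long [2017] combined localization with soft outlier removal to tolerate malicious noise within a constant factor of the statistical limit. They asked for algorithms that use fewer examples, and Shen [2021] made the dependence on $d$ nearly linear. It is natural to hope that an efficient algorithm could keep this sample size and also remove the constant factor.

We show that statistical query algorithms cannot do both in general, and we find the exact trade-off. The matching algorithm applies soft outlier removal to polynomials of degree $j$.

**Learning Models.** Instances are drawn from $\gamma=N(0,I_d)$ and labeled by $\mathrm{sign}(w\cdot x)$ for an unknown unit vector $w$. Under *malicious noise* of rate $\eta$ [Valiant 1985; Kearns and Li 1993], each example is instead chosen by an adversary, independently with probability $\eta$. The adversary knows $w$ and the whole history. A learner *achieves error $\epsilon$* if, with probability at least $2/3$, its hypothesis disagrees with the target on Gaussian measure at most $\epsilon$. An *active* learner sees each instance, but sees the accompanying label only on request.

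Redrawing the length of each instance converts one spherically symmetric distribution into another. Our results therefore also hold for the uniform distribution on a ball, and the lower bound applies to learners for isotropic log-concave distributions.

A *statistical query* (SQ) learner submits functions $\phi(x,y)\in[0,1]$. If $\phi$ has mean $\mu$ on the noisy examples, the oracle $\mathrm{VSTAT}(n)$ returns $\mu$ to within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$, which is the accuracy of $n$ examples [Feldman et al. 2017]. Our lower bound uses only adversaries that draw from a fixed distribution.

**Previous Work.** Two targets that disagree on mass $\eta/(1-\eta)$ can be made indistinguishable [Kearns and Li 1993]. So no learner tolerates $\eta>2\epsilon/(1+2\epsilon)$, and we call this the *statistical limit*. Cesa-Bianchi et al. [1999] and Blanc [2026] study how to attain it with randomized hypotheses, without obtaining efficient algorithms for halfspaces.

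Efficient algorithms for small noise rates are due to Kalai et al. [2008], Klivans et al. [2009], Awasthi et al. [2017], Diakonikolas et al. [2018] and Shen [2021]. Klivans et al. [2025] approach error $2\eta$ against a stronger adversary, which is nontrivial for $\eta<1/4$.

We know of no earlier SQ lower bound for our problem at noise rates below the statistical limit. The bounds for agnostic learning [Diakonikolas et al. 2021b] replace correct labels on chosen regions, whereas a malicious adversary can only add examples. Closest to ours are the quasi-polynomial bounds for Massart noise [Diakonikolas et al. 2022] and for reliable learning [Diakonikolas et al. 2024]. These use biased halfspaces or flipping probabilities as large as $1/2$, and they determine the exponent up to a constant factor. Li [2026] studies barriers for sum-of-squares certificates in a setting with a margin.

### 1.1 Our Results

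Let $Z,Z_0,Z_1,Z_2$ be independent standard normals, and define
$$m_j(t)=\max\big\{\mathbf E[q(Z)^2\mathbf 1\{Z>t\}]:\ \deg q\le j,\ \mathbf E\,q(Z)^2=1\big\}.$$
Let $Q_j$ be a further independent variable with $\Pr[Q_j>t]=m_j(t)$. For a unit vector $\alpha\in[0,1]^3$, put
$$F_j(\alpha)=\Pr[\alpha_0Z_0+\alpha_1|Z_1|+\alpha_2Q_j>0].$$
The thresholds are
$$\Lambda_j(\epsilon)=2\min_{\alpha:\ \alpha_0\le\cos\pi\epsilon}F_j(\alpha),\qquad \eta_j(\epsilon)=1-\frac1{\Lambda_j(\epsilon)}.$$
In the next two theorems, $j\ge1$ and $\epsilon,\eta\in(0,1/2)$ are fixed, and constants may depend on them.

**Theorem 1.1.** *If $\eta>\eta_j(\epsilon)$, there is $c>0$ such that, for all large $d$ and all $T\ge d$, no learner achieves error $\epsilon$ using $T$ queries to $\mathrm{VSTAT}(n)$ with $1\le n\le c\,(d/\log T)^{j+1}$. The hypothesis may be arbitrary.*

**Theorem 1.2.** *If $\eta<\eta_j(\epsilon)$, a polynomial-time algorithm achieves error $\epsilon$ using $O(d^j)$ examples. Its hypothesis is a linear separator.*

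Write $\lambda_j=m_j(0)$ and $\eta_j^*=1-1/(2\lambda_j)$.

**Corollary 1.3.**

*(a) If $\eta<\eta_j^*$, then Theorem 1.2 applies for some $\epsilon<1/2$. If $\eta>\eta_j^*$, then Theorem 1.1 applies for every $\epsilon<1/2$. The sequence $\eta_j^*$ is strictly increasing, and $1/2-\eta_j^*=e^{-\Theta(j)}$.*

*(b) For an absolute constant $C$, we have $\eta_j(\epsilon)=2\epsilon/(1+2\epsilon)$ whenever $j\ge C\log\frac2{1-2\epsilon}$.*

So every error above the optimum $\frac{\eta}{2(1-\eta)}$ is achievable with exponent $O(\log\frac2{1-2\eta})$. As $\eta\to1/2$, SQ learners need an exponent of this order to gain any constant advantage. With unlimited computation, $O(d)$ examples always suffice (Section 4.4). Part (b) also shows that the limit $\epsilon/(1+\epsilon)$, quoted by Awasthi et al. for the uniform distribution, holds there only up to a factor of two.

**Table I.** Examples needed to beat random guessing efficiently, up to logarithmic factors. Lower bounds are for SQ learners.

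| Noise rate | Examples |
|---|---|
| $\eta<\eta_1^*=0.44379\ldots$ | $d$ |
| $\eta_1^*<\eta<\eta_2^*=0.49423\ldots$ | $d^2$ |
| $\eta_2^*<\eta<\eta_3^*=0.49948\ldots$ | $d^3$ |
| $\eta\to1/2$ | $d^{\Theta(\log(1/(1-2\eta)))}$ |

Awasthi et al. showed that active learning improves the dependence on $\epsilon$ under malicious noise. Compared with efficient passive SQ learners, it can also save an arbitrarily large power of $d$.

**Theorem 1.4.** *For every $\eta<1/2$ there is $\epsilon<1/2$ such that a polynomial-time active learner achieves error $\epsilon$ with $O(d)$ labels.*

### 1.2 Techniques

**The cost of hiding a direction.** Suppose the adversary adds mass to the Gaussian tail $\{z>t\}$ so that its low moments become those of $g$ times a Gaussian. Testing against squares forces $g\ge m_j(t)$. We show that any larger $g$ suffices to match $2j+1$ moments. This lets us use the hidden-direction method of Diakonikolas et al. [2017], with a duality argument in the spirit of Diakonikolas et al. [2021b; 2024]. The coordinates of $\alpha$ describe three parts of the target: a known part, a part known up to sign, and a hidden part.

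**Learning from failed outlier removal.** The algorithm builds a coarse model of the density of the noisy data, and tests it by soft outlier removal in bands. When a test fails, its dual solution improves the model. When all tests pass, the adversary must have paid $m_j$ in every band. Progress is measured by an energy increment, as in weak regularity [Frieze and Kannan 1999] and multicalibration [Hébert-Johnson et al. 2018]. The bands lie in a subspace of influential directions, an idea from Diakonikolas et al. [2021a; 2025].

**Two targets are the worst case.** An adversary could try to keep many partly hidden targets plausible. We show that this never costs less than a symmetric pair, by adapting the Voronoi argument of Linhart [1977] and Bezdek and Schneider [2010].

## 2. Preliminaries

Put $\Lambda=1/(1-\eta)$, so that $\eta<\eta_j(\epsilon)$ means $\Lambda<\Lambda_j(\epsilon)$. We write $\nu(f)=\int f\,d\nu$. A *unit polynomial* has degree at most $j$ and satisfies $\gamma(q^2)=1$. The orthonormal Hermite polynomials are $h_k$. For a unit vector $v$ and $x\sim\gamma$, let $x^v$ be $x$ with its component along $v$ redrawn independently.

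**Lemma 2.1.**

*(a) Every unit polynomial satisfies $\gamma(q^4)\le9^j$.*

*(b) If $\deg p\le k$, then $\mathbf E\|\nabla p\|^2\le k\operatorname{Var}p$ and $\mathbf E(p(x)-p(x^v))^2\le2\,\mathbf E(v\cdot\nabla p)^2$.*

*(c) For unit vectors $v,v'$, we have $\mathbf E\,h_k(v\cdot x)h_l(v'\cdot x)=\mathbf 1\{k=l\}(v\cdot v')^k$.*

*(d) If $\deg p\le k$ and $\gamma(p^2)\ge1$, then $\Pr[|p(x)|\le t]=O(kt^{1/k})$.*

*(e) A class of sets defined by one inequality that is quadratic in $D$ real parameters has VC dimension $O(D)$. In a class of VC dimension $D$, the frequencies of $N$ independent points estimate all probabilities to within $O(\sqrt{D/N})$, with probability $0.99$.*

For (a)–(c), see O'Donnell [2014]. Part (d) is due to Carbery and Wright [2001]. For (e), see Anthony and Bartlett [1999].

The number $m_j(t)$ is the top eigenvalue of the matrix $(\mathbf E[h_k(Z)h_l(Z)\mathbf 1\{Z>t\}])_{0\le k,l\le j}$. It therefore decreases continuously and strictly from 1 to 0. It follows that $Q_j$ is well defined and has no atoms, and that $F_j$ and $\Lambda_j$ are continuous.

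## 3. The lower bound

This section proves Theorem 1.1.

### 3.1 Hiding a threshold in one dimension

**Lemma 3.1.** *Let $t\in[-\infty,\infty)$ and $g>m_j(t)$. There is a bounded function $r(z)\ge\mathbf 1\{z>t\}$ such that $\mathbf E[r(Z)p(Z)]=g\,\mathbf E\,p(Z)$ for all polynomials $p$ of degree at most $2j+1$.*

*Proof.* On these polynomials, define $L(p)=g\,\mathbf Ep(Z)-\mathbf E[p(Z)\mathbf 1\{Z>t\}]$. A nonzero $p\ge0$ is a sum of squares of polynomials of degree at most $j$, so $L(p)\ge(g-m_j(t))\mathbf Ep>0$.

Hence the compact set $\{p:\mathbf Ep^2=1,\ L(p)\ge0\}$ contains no polynomial that is everywhere nonpositive, and $\mathbf Ep_+$ is bounded away from zero on it. Thus, for some $B$, we have $L(p)\le B\,\mathbf Ep_+$ for all $p$.

The functionals $p\mapsto\mathbf E[fp]$ with $0\le f\le B$ form a compact convex set with support function $B\,\mathbf Ep_+$. So $L$ is one of them. Take $r=\mathbf 1\{z>t\}+f$. ∎

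### 3.2 The hard distributions

Since $\Lambda>\Lambda_j(\epsilon)$, continuity gives an $\alpha$ with $\alpha_0<\cos\pi\epsilon$, $\alpha_2>0$ and
$$\kappa:=(\Lambda-2F_j(\alpha))/4>0.$$
Write $x=(\xi,x')$ with $\xi=(x_0,x_1)$. For $\sigma=\pm1$ and a unit vector $v\in\mathbb R^{d-2}$, let
$$w_{\sigma,v}=(\alpha_0,\sigma\alpha_1,\alpha_2v),\qquad t_\sigma(\xi)=-(\alpha_0x_0+\sigma\alpha_1x_1)/\alpha_2.$$
This target assigns the label $y$ when $y\,v\cdot x'>y\,t_\sigma(\xi)$. Define
$$g^y(\xi)=\max_\sigma m_j(y\,t_\sigma(\xi))+2\kappa.$$
Then $\gamma(g^y)=F_j(\alpha)+2\kappa=\Lambda/2$. So $g^y(\xi)/\Lambda$ is the density of a distribution $P_0$ on pairs $(x,y)$, with respect to $\gamma$ times counting measure.

Fix a finite subset of $[-\infty,\infty)$ such that rounding any real $t$ down to the nearest member $t'$ gives $m_j(t')\le m_j(t)+\kappa$. Let $r_{t'}$ be the function from Lemma 3.1 with $g=m_j(t')+\kappa$. With $t=y\,t_\sigma(\xi)$, set
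$$r^y_\sigma(\xi,z)=r_{t'}(yz)+\big(g^y(\xi)-m_j(t')-\kappa\big).$$
The term in parentheses is nonnegative, and $r^y_\sigma$ is uniformly bounded. Also, $r_\sigma^y(\xi,\cdot)-g^y(\xi)$ is orthogonal to all polynomials of degree at most $2j+1$.

Let $P_{\sigma,v}$ be the distribution with density $r^y_\sigma(\xi,v\cdot x')/\Lambda$. This density is at least $1-\eta$ on correctly labeled examples. Hence a malicious adversary of rate $\eta$ can produce $P_{\sigma,v}$ from the target $w_{\sigma,v}$.

Put $R_{\sigma,v}=dP_{\sigma,v}/dP_0-1$. Expanding in Hermite polynomials for fixed $(\xi,y)$, and using Lemma 2.1(c) and $g^y\ge2\kappa$, we get a constant $C_0$ such that
$$|P_0(R_{\sigma,v}R_{\sigma,v'})|\le C_0|v\cdot v'|^{2j+2}\quad\text{for all unit }v,v'.\tag{1}$$

### 3.3 Putting it together

We use the counting argument of Feldman et al. [2017].

**Lemma 3.2.** *Suppose vectors $f_i$ in a Hilbert space satisfy $\|f_i\|^2\le A$, and $|\langle f_i,f_k\rangle|\le\chi$ for $i\ne k$. For any $\phi$, at most $2A/\chi$ indices satisfy $|\langle\phi,f_i\rangle|>\sqrt{2\chi}\,\|\phi\|$.*

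*Proof.* If $b$ such inner products have the same sign, then summing those $f_i$ gives $2\chi b^2\le\|\sum f_i\|^2\le bA+b^2\chi$. ∎

*Proof of Theorem 1.1.* Random choice gives $T^{j+3}$ unit vectors $v$ whose pairwise inner products are at most $\rho=\Theta(\sqrt{\log T/d})$ in absolute value. Since $1\le n\le c(d/\log T)^{j+1}$, taking $c$ small makes $\rho$ as small as we wish. It also ensures that $\chi=C_0\rho^{2j+2}$ is at most $1/(16n)$.

Consider a query $\phi$ with mean $\mu_0$ under $P_0$ and mean $\mu$ under $P_{\sigma,v}$. Apply (1) and Lemma 3.2 to $\phi$ and to $1-\phi$. For all but $O(d^{j+1})$ pairs $(\sigma,v)$,
$$|\mu-\mu_0|^2\le\min\{\mu_0,1-\mu_0\}/(8n).$$
If $\mu\le1/2$, the right side is at most $\max\{\mu,|\mu-\mu_0|\}/(4n)$, so $\mu_0$ is a legal answer. The case $\mu>1/2$ is symmetric.

Let the oracle answer $\mu_0$ whenever this is legal, and fix the learner's coins. For all but an $O(1/d)$ fraction of the $v$, and for both signs $\sigma$, the learner outputs the same hypothesis $h:\mathbb R^d\to[-1,1]$. (Fractional values represent randomized predictions.)

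Let $f_{\sigma,v}(x)=\mathrm{sign}(w_{\sigma,v}\cdot x)$ and $\bar f_\sigma=\mathbf E[f_{\sigma,v}\mid\xi]$. For fixed $\sigma$, the functions $f_{\sigma,v}-\bar f_\sigma$ have norm at most 1 and pairwise inner products at most $\rho$ in absolute value, by Lemma 2.1(c). So, for all but $O(1/\rho)$ vectors $v$, the average error of $h$ on the two targets $w_{\pm,v}$ is at least
$$\tfrac12-\tfrac14\,\mathbf E|\bar f_++\bar f_-|-\sqrt\rho.$$

Both $\bar f_\sigma$ arise by applying the same odd increasing function to $\alpha_0x_0+\sigma\alpha_1x_1$. Hence $|\bar f_++\bar f_-|=\mathrm{sign}(x_0)(\bar f_++\bar f_-)$, and the displayed quantity equals $\arccos(\alpha_0)/\pi-\sqrt\rho$. This exceeds $\epsilon$ when $\rho$ is small. On a random pair $(\sigma,v)$, the learner therefore succeeds with probability at most $1/2+o(1)$. ∎

## 4. Learning up to the threshold

This section proves Theorem 1.2. Draw $N$ examples, and let $P^y$ put mass $\Lambda/N$ on each instance with label $y$. Then $P^+$ and $P^-$ have combined mass $\Lambda<2$. Let $D^y\le P^y$ be the part contributed by clean examples. The algorithm also generates its own Gaussian points, whose empirical distribution we call $\hat\gamma$.

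A *basic set* has the form $\{x:p(x)>\theta\}$, where $p$ is linear or is a sum of $r$ squares of polynomials of degree at most $j$. A list of basic sets partitions $\mathbb R^d$ into *cells*. For $\|a\|^2+s^2=1$ and $s\ge0$, define
$$M^y_{a,s}(x)=\Pr[y\,a\cdot x+sQ_j>0].$$
For $s>0$ this equals $m_j(-y\,a\cdot x/s)$. It is the density needed to hide a target whose visible part is $a$.

> **Algorithm 1** (learning with malicious noise).
>
> 1. Start with an empty list $\mathcal L$ of basic sets.
> 2. On each cell $\Gamma$, let $g^y$ be $P^y(\Gamma)/\hat\gamma(\Gamma)$, rounded up to a multiple of $\delta$ and capped at 1. Use 1 if $\hat\gamma(\Gamma)=0$.
> 3. Compute the subspace $V$ of Lemma 4.3. Choose a finite $\beta$-net $\mathcal N$ of the unit vectors $(a,s)\in V\times[0,1]$, with $s>0$ at every net point.
> 4. For each $y$, each $(a,s)\in\mathcal N$, and all $\ell,\ell'\in\{0,\delta,\dots,1-\delta\}$, run Algorithm 2 on $P^y$, $\ell$ and
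> $$R=\{g^y=\ell\}\cap\{\ell'\le M^y_{a,s}<\ell'+\delta\}.$$
> If a call returns a basic set, add that set and the halfspaces bounding this band to $\mathcal L$, and go to Step 2.
> 5. Let $\mathcal A$ consist of the $(a,s)\in\mathcal N$ with $\hat\gamma((M^y_{a,s}-g^y)_+)\le3\delta$ for both $y$. Output the direction of the shortest vector in $\mathrm{conv}\{a:(a,s)\in\mathcal A\}$.

> **Algorithm 2** (soft outlier removal of degree $j$). Input: $P,\ell,R$.
>
> 1. Over weights $\omega(x)\in[0,1]$, maximize $P(\mathbf 1_R\omega)$ subject to
> $$P(\mathbf 1_R\,\omega q^2)\le\ell\,\hat\gamma(\mathbf 1_Rq^2)+\beta\quad\text{for all unit polynomials }q.\tag{2}$$
> Solve this semidefinite program to duality gap $\beta/2$.
> 2. If $P(\mathbf 1_R(1-\omega))\le\beta$, accept. Otherwise return the basic set of Lemma 4.1.

### 4.1 Parameters for the algorithm

Choose $\epsilon_1<\epsilon$ with $\Lambda<\Lambda_j(\epsilon_1)$. Choose positive integers $k$ and $1/\delta$ with
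$$2/\sqrt k\le\cos\pi\epsilon_1-\cos\pi\epsilon,\qquad(8k+4)\delta<\Lambda_j(\epsilon_1)-\Lambda.$$
Let $\beta=c_0\delta^6/81^j$ for a small absolute constant $c_0$, and let $r=\lceil288/\beta^2\rceil$ and $K=\lceil5000/\beta^2\rceil$.

Let $\mathcal C$ be the class of Boolean combinations of at most $K+1/\delta+5$ basic sets. By Lemma 2.1(e) and Sauer's lemma, its VC dimension is $O(d^j)$. With $N=O(d^j)$ examples and polynomially many Gaussian points, the following hold with probability $0.9$, for all $A\in\mathcal C$, both labels and all unit polynomials $q$:
$$|D^y(A)-\gamma(A\cap\{y\,w\cdot x>0\})|\le\beta,\qquad|\hat\gamma(A)-\gamma(A)|\le\beta,\qquad\hat\gamma(q^4)\le2\cdot9^j.\tag{3}$$
The last bound follows from Lemma 2.1(a) by estimating each moment of degree at most $4j$.

We assume (3) from now on. Integrating over level sets extends its first two bounds, with error $B\beta$, to functions with values in $[0,B]$ whose superlevel sets lie in $\mathcal C$.

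We may also assume that $d$ exceeds any given constant. Otherwise, append independent Gaussian coordinates to the instances. Deleting them from the output does not increase an acute angle with $w$.

### 4.2 Analysis of the outlier removal subroutine

**Lemma 4.1.** *If Algorithm 2 does not accept, one can find, in expected polynomial time, a basic set $S$ with $P(R\cap S)\ge\ell\,\hat\gamma(R\cap S)+\beta/8$.*

*Proof.* Let $H(x)$ be the vector of orthonormal Hermite polynomials of degree at most $j$ in $d$ variables. Constraint (2) is a matrix inequality, and it is strict at $\omega=0$. Its dual variable is a matrix $Y\succeq0$. With $p_Y=H^\top YH$, the dual objective is
$$\ell\,\hat\gamma(\mathbf 1_Rp_Y)+\beta\operatorname{tr}Y+P(\mathbf 1_R(1-p_Y)_+).$$
Since the algorithm did not accept, we have a $Y$ of value at most $P(R)-\beta/2$. Write
$$J(p)=(P-\ell\hat\gamma)(\mathbf 1_R\min\{p,1\}).$$
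Rearranging the dual objective gives $J(p_Y)\ge\beta/2$.

Next we reduce the rank. Draw $G_1,\dots,G_r$ independently from $N(0,Y)$, and let $p=\frac1r\sum_i(G_i\cdot H)^2$. At each $x$, the value $p(x)$ is distributed as $p_Y(x)\chi_r^2/r$. Therefore
$$\mathbf E|\min\{p(x),1\}-\min\{p_Y(x),1\}|\le\mathbf E|\chi_r^2/r-1|\le\sqrt{2/r}\le\beta/12.$$
Since $P+\hat\gamma$ has mass at most 3, we get $\mathbf EJ(p)\ge\beta/4$. As $J\le2$, each draw has $J(p)\ge\beta/8$ with probability at least $\beta/16$.

Finally, $\min\{p,1\}=\int_0^1\mathbf 1\{p>\theta\}\,d\theta$, so some $S=\{p>\theta\}$ works. We find it by sorting the values of $p$ on the supports of $P$ and $\hat\gamma$. ∎

**Lemma 4.2.** *Algorithm 1 reaches Step 5 with $|\mathcal L|\le K$.*

*Proof.* Let $\nu^y=P^y+\hat\gamma$, and let $f^y$ equal $P^y(\Gamma)/\nu^y(\Gamma)$ on each cell $\Gamma$ of positive mass. The energy $\sum_y\nu^y((f^y)^2)$ lies in $[0,2]$. A refinement that changes $f^y$ to $\tilde f^y$ increases it by $\sum_y\nu^y((\tilde f^y-f^y)^2)$.

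Suppose the call on $P^y,\ell,R$ returns $S$. Then $A=R\cap S$ is a union of new cells, and $f^y\le\ell/(1+\ell)$ on $A$. Hence
$$\nu^y(\mathbf 1_A(\tilde f^y-f^y))\ge\frac{P^y(A)-\ell\hat\gamma(A)}{1+\ell}\ge\frac\beta{16}.$$
By Cauchy–Schwarz, the energy grows by at least $\beta^2/768$. So there are at most $1536/\beta^2$ refinements, each adding at most three sets. ∎

### 4.3 The density within each band

**Lemma 4.3.** *Given at most $K$ basic sets, one can compute in polynomial time a subspace $V$, of dimension bounded independently of $d$, with the following property. For every unit $v\perp V$, the points $x$ and $x^v$ lie in different cells with probability at most $\beta$.*

*Proof.* Scale each nonconstant defining polynomial $p$ to have variance 1. Let $V$ be spanned by the eigenvectors of the matrices $\mathbf E\nabla p\nabla p^\top$ with eigenvalue above $\tau$. By Lemma 2.1(b), $\dim V\le2jK/\tau$, and $\mathbf E(p(x)-p(x^v))^2\le2\tau$ for $v\perp V$.

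If $\{p>\theta\}$ separates $x$ from $x^v$, then either $|p(x)-\theta|\le\tau^{1/4}$ or $|p(x)-p(x^v)|>\tau^{1/4}$. By Lemma 2.1(d) and Markov's inequality, this has probability $O(j\tau^{1/(8j)})$. Choose $\tau$ to make it at most $\beta/K$. ∎

**Lemma 4.4.** *At Step 5, some $(a,s)\in\mathcal A$ has $a$ within distance $\beta$ of the projection of $w$ onto $V$.*

*Proof.* Write $w=a^*+s^*v$, with $a^*\in V$, $s^*\ge0$ and $v\perp V$ a unit vector. Choose $(a,s)\in\mathcal N$ within $\beta$ of $(a^*,s^*)$. The separators $w$ and $w'=a+sv$ disagree on measure at most $\beta$.

Fix $y$ and one of the regions $R$ for $(a,s)$ with $\ell'>\ell$. Let $m_j(t)=\ell'$, and let $q$ attain the maximum defining $m_j(t)$. Put
$$z=y\,v\cdot x,\qquad B=\beta^{-1/2},\qquad\psi=\min\{q(z)^2,B\}.$$
On $R$ we have $-y\,a\cdot x/s\le t$, so $z>t$ implies $y\,w'\cdot x>0$.

The indicator $\mathbf 1_R(x^v)$ is independent of $z$. By Lemma 4.3, it differs from $\mathbf 1_R(x)$ with probability at most $\beta$. Thus
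$$|\gamma(\mathbf 1_Rf(z))-\gamma(R)\,\mathbf Ef(Z)|\le\sqrt\beta\quad\text{whenever }0\le f\le B.\tag{4}$$
By the fourth-moment bounds, truncating $q(z)^2$ at $B$ loses at most $2\cdot9^j\sqrt\beta$ under either $\gamma$ or $\hat\gamma$.

Let $\lesssim$ hide an additive $O(9^j\sqrt\beta)$ with an absolute constant. Then
$$\begin{aligned}
\ell'\gamma(R)&\lesssim\gamma(\mathbf 1_R\psi\mathbf 1\{z>t\})&&\text{by truncation and (4)}\\
&\lesssim D^y(\mathbf 1_R\psi)&&\text{by (3) and }\|w-w'\|\le\beta\\
&\lesssim P^y(\mathbf 1_R\,\omega\,q(z)^2)&&\text{since Algorithm 2 accepted}\\
&\lesssim\ell\,\hat\gamma(\mathbf 1_Rq(z)^2)&&\text{by (2)}\\
&\lesssim\ell\,\gamma(R)&&\text{by truncation, (3) and (4).}
\end{aligned}$$
On each of the $\delta^{-2}$ regions, $(M^y_{a,s}-g^y)_+\le\delta+(\ell'-\ell)_+$. Outside them $g^y=1$. Therefore
$$\gamma((M^y_{a,s}-g^y)_+)\le\delta+O(9^j\sqrt\beta/\delta^2)\le2\delta,$$
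and (3) puts $(a,s)$ in $\mathcal A$. ∎

### 4.4 Putting it together

**Lemma 4.5.** *Let $(a_i,s_i)$ be finitely many unit vectors with $s_i\ge0$, and let $\bar a$ be the shortest vector in $\mathrm{conv}\{a_i\}$. There is a unit vector $\alpha\in[0,1]^3$, with $\alpha_0=\|\bar a\|$ and $\alpha_2$ equal to some $s_i$, such that*
$$\gamma\big(\max_iM^y_{a_i,s_i}\big)\ge F_j(\alpha)\quad\text{for both }y.$$

*Proof.* By symmetry, take $y=1$. Write $\bar a$ as a convex combination of the $a_i$, and discard the indices of weight zero. Minimality gives $a_i\cdot\bar a\ge\|\bar a\|^2$, with equality on average. So each $b_i=a_i-\bar a$ is orthogonal to $\bar a$, and a positive combination of the $b_i$ vanishes. Let $\alpha^{(i)}=(\|\bar a\|,\|b_i\|,s_i)$. If some $b_i=0$, then $\gamma(M^+_{a_i,s_i})=F_j(\alpha^{(i)})$ and we are done.

Otherwise, let $e_i=b_i/\|b_i\|$, keeping one index for each direction. Up to a null set, the cones
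$$W_i=\{x:e_i\cdot x\ge e_l\cdot x\text{ for all }l\}$$
partition $\mathbb R^d$. Since a positive combination of the $e_l$ vanishes, $e_i\cdot x\ge0$ on $W_i$.

Moving in direction $e_i$ never leaves $W_i$. So, once the component of $x$ orthogonal to $e_i$ is fixed, membership in $W_i$ says that $e_i\cdot x$ is at least some nonnegative number. Conditioned on $W_i$, the variable $e_i\cdot x$ therefore stochastically dominates $|Z_1|$. Moreover, $\bar a\cdot x$ is independent of all the $e_l\cdot x$. Hence
$$\gamma\big(\max_iM^+_{a_i,s_i}\big)\ge\sum_i\gamma(\mathbf 1_{W_i}M^+_{a_i,s_i})\ge\sum_i\gamma(W_i)F_j(\alpha^{(i)})\ge\min_iF_j(\alpha^{(i)}).\qquad∎$$

*Proof of Theorem 1.2.* Let $u$ be the shortest vector found in Step 5. Sample $k$ points from a convex combination representing $u$. Their average has expected squared distance at most $1/k$ from $u$. So there are $k$ members $(a_i,s_i)$ of $\mathcal A$ for which $\|\bar a\|\le\|u\|+1/\sqrt k$.

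By construction, $\hat\gamma(g^y)\le P^y(\mathbb R^d)+\delta$. Using (3) and the definition of $\mathcal A$,
$$\sum_y\gamma\big(\max_iM^y_{a_i,s_i}\big)\le\sum_y\big(\gamma(g^y)+4k\delta\big)\le\Lambda+(8k+4)\delta<\Lambda_j(\epsilon_1).$$
Lemma 4.5 now forces $\|\bar a\|>\cos\pi\epsilon_1$, so $\|u\|>\cos\pi\epsilon+1/\sqrt k$.

Take $(a,s)$ from Lemma 4.4. Since $u\in V$ and $u\cdot a\ge\|u\|^2$,
$$\frac{u\cdot w}{\|u\|}\ge\|u\|-\beta\ge\cos\pi\epsilon.$$
The output thus has error at most $\epsilon$. The algorithm makes a constant number of calls to Algorithm 2, each taking expected time $d^{O(j)}$. Cutting off long runs gives a worst-case polynomial bound. ∎

**Remark.** With unlimited computation, $O(d)$ examples suffice whenever $\Lambda<1+2\epsilon$. Call a unit vector $a$ *plausible* if $P^y(A)\ge\gamma(A)-\delta$ for both $y$ and for every intersection $A\subseteq\{y\,a\cdot x>0\}$ of at most $k$ halfspaces. With $O(d)$ examples, the target is plausible with probability $0.9$. For $k$ plausible vectors, the union $\bigcup_i\{y\,a_i\cdot x>0\}$ splits into $k$ such intersections, so its measure is at most $P^y(\mathbb R^d)+k\delta$. The preceding proof then applies with all $s_i=0$, using $F_j(\alpha_0,\alpha_1,0)=1/2+\arccos(\alpha_0)/\pi$.

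## 5. Active learning

We use unlabeled data to find a region where the noise is a minority, and then average labeled examples from that region.

**Lemma 5.1.** *For every $\zeta>0$ there is a polynomial $p(z)\ge|z|$ with $\mathbf E(p(Z)-|Z|)\le\zeta$.*

*Proof.* Let $\pm z_1,\dots,\pm z_n$ be the nodes of $2n$-point Gaussian quadrature for $N(0,1)$. Let $f$, of degree at most $2n-1$, match $\sqrt t$ and its derivative at each $z_i^2$. The $2n$-th derivative of $\sqrt t$ is negative, so the interpolation remainder formula gives $p(z)=f(z^2)\ge|z|$.

The quadrature is exact for $p$, so $\mathbf Ep(Z)$ equals the quadrature value of $|z|$. This tends to $\mathbf E|Z|$, because the quadrature measures converge weakly to $N(0,1)$ and have second moment 1. ∎

*Proof of Theorem 1.4.* Define $\kappa>0$ by $\Lambda/2=1-3\kappa$. Take $p$ from Lemma 5.1 with $\zeta=\kappa^3/8$, and choose $j$ with $\deg p\le2j$. Fix $\delta\le\kappa/2$ with $1/\delta$ an integer, and let $\beta\le\delta$ be a sufficiently small constant.

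Let $P$ put mass $\Lambda/(2N)$ on each of $N$ unlabeled instances, with $N$ large enough for (3). Run Steps 1, 2 and 4 of Algorithm 1 on this single measure, using the level sets $\{g=\ell\}$ as the regions. Lemmas 4.1 and 4.2 apply unchanged. At the end $\gamma(g)\le1-2\kappa$, so $\Omega=\{g\le1-\kappa\}$ has $\gamma(\Omega)\ge\kappa$.

Let $\omega$ consist of the accepted weights on $\Omega$, and be zero elsewhere. Let $u=P(\omega\,yx)$, where $y$ is the unrevealed label. Write $z=w\cdot x$, and let $D=(D^++D^-)/2$ be the clean part of $P$. Then
$$u\cdot w\ge2D(\omega|z|)-P(\omega|z|)\ge2D(\omega|z|)-P(\omega\,p(z)).$$
The weight removed from $\Omega$ is at most $\beta/\delta$. Since $p$ is a sum of squares, (2) applies to it. Truncating and using (3) as in Lemma 4.4, we obtain, as $\beta\to0$,
$$u\cdot w\ge\gamma(\mathbf 1_\Omega|z|)-(1-\kappa)\gamma(\mathbf 1_\Omega\,p(z))-o(1)\ge\kappa\,\gamma(\mathbf 1_\Omega|z|)-\kappa^3/8-o(1).$$
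The density of $|z|$ is below 1, so $\gamma(\mathbf 1_\Omega|z|)\ge\kappa^2/2$. Thus $u\cdot w\ge\kappa^3/4$ for small $\beta$.

By (2) and (3), $P(\omega(e\cdot x)^2)=O(1)$ for every unit vector $e$. Hence $\|u\|=O(1)$ and $P(\omega\|x\|^2)=O(d)$. By Chebyshev's inequality, the labels of $O(d)$ random instances estimate $u$ to within $\kappa^3/8$ with probability $0.9$. The cosine of the angle between this estimate and $w$ is at least a positive constant. ∎

## 6. Discussion

The two main theorems meet in both the noise rate and the exponent of $d$. The lower bound is for SQ learners, and we compare it with sample size through the parameter of VSTAT. Our results do not cover $\eta=\eta_j(\epsilon)$ itself, and the constants in Theorem 1.2 grow quickly near that value.

It would be interesting to find the thresholds for an unknown isotropic log-concave distribution, where the learner cannot generate its own reference points. We also do not know whether $O(d)$ labels let an efficient active learner approach the optimal error at every noise rate.

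## A. Estimates for the thresholds

In this appendix, $c$ and $C$ denote positive absolute constants.

**Lemma A.1.** *For $j\ge1$, we have $1-m_j(\sqrt j/2)\le2e^{-j/8}$ and $1-\lambda_j\ge e^{-Cj}$.*

*Proof.* Let $f(z)=e^{\sqrt j\,z/2-j/4}$, so that $f^2$ is the density of $N(\sqrt j,1)$ with respect to $N(0,1)$. The squared Hermite coefficients of $f$ are the Poisson probabilities with mean $j/4$. By a Chernoff bound, the normalized degree-$j$ truncation $q$ of $f$ satisfies $1-\langle q,f\rangle^2\le e^{-j/2}$.

The densities $q^2$ and $f^2$ are therefore within total variation distance $\frac12\|q-f\|\|q+f\|\le e^{-j/4}$. Since $N(\sqrt j,1)$ has mass at most $e^{-j/8}$ below $\sqrt j/2$, the first claim follows.

For the second claim, let $q$ attain $\lambda_j$. The average of $q^2$ over $[-\sqrt j,0]$ is at most $A=\sqrt{2\pi}\,e^{j/2}(1-\lambda_j)$. Expand $q$ in Legendre polynomials on this interval. The bound $|P_k(t)|\le\max\{1,2|t|\}^k$ and Cauchy–Schwarz give
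$$q(z)^2\le A\,(j+1)^2\,(2+4|z|/\sqrt j)^{2j}.$$
Taking expectations and using $\|Z\|_{2j}\le\sqrt{2j}$ yields $1\le A(j+1)^2\,64^j$. ∎

*Proof of Corollary 1.3(a).* If $\alpha_0=0$, then $F_j(\alpha)\ge\Pr[Q_j>0]=\lambda_j$, with equality at $(0,0,1)$. Hence $\Lambda_j(\epsilon)\le2\lambda_j$, and $\Lambda_j(\epsilon)\to2\lambda_j$ as $\epsilon\to1/2$. This gives the first two statements. Lemma A.1 gives the rate of convergence.

For strict increase, let $q$ attain $\lambda_j$ and replace it by $(1+tz)q(z)$. At $t=0$, the derivative of the Rayleigh quotient is $2\,\mathbf E[Zq(Z)^2(\mathbf 1\{Z>0\}-\lambda_j)]>0$. So $\lambda_{j+1}>\lambda_j$. ∎

To obtain Table I, note that $2\lambda_j-1$ is the top singular value of the matrix $\mathbf E[h_k(Z)h_l(Z)\,\mathrm{sign}(Z)]$, with $k\le j$ even and $l\le j$ odd. For $j=3$ this matrix is
$$\sqrt{2/\pi}\begin{pmatrix}1&-1/\sqrt6\\1/\sqrt2&\sqrt3/2\end{pmatrix}.$$
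For $j=1,2,3$, we get $(2\lambda_j-1)^2=2/\pi$, $3/\pi$ and $(29+\sqrt{73})/(12\pi)$.

*Proof of Corollary 1.3(b).* Taking $\alpha=(\cos\pi\epsilon,\sin\pi\epsilon,0)$ gives $\Lambda_j(\epsilon)\le1+2\epsilon$. For the converse, put $\zeta=1/2-\epsilon$ and assume $j\ge C\log(1/\zeta)$. Fix $\alpha$ with $\alpha_0=\cos\theta$, $\theta\ge\pi\epsilon$ and $\alpha_2>0$; the case $\alpha_2=0$ is immediate. Let
$$\Delta(t)=m_j(t)-\Pr[|Z|>t],\qquad X=-\alpha_0Z_0-\alpha_1|Z_1|.$$
Since $\alpha_1|Z_1|+\alpha_2|Z_2|\ge|\alpha_1Z_1+\alpha_2Z_2|$,
$$F_j(\alpha)=\Pr[\alpha_2|Z_2|>X]+\mathbf E\Delta(X/\alpha_2)\ge\tfrac12+\tfrac\theta\pi+\mathbf E\Delta(X/\alpha_2).$$
Lemma A.1 and the bound $m_j(t)\ge\Pr[Z>t]$ give $\Delta(t)\ge-\min\{2e^{-j/8},e^{-t^2/2}\}$ for all $t$. They also give $\Delta(t)\ge c\zeta$ on $[\zeta/2,\zeta]$.

If $\theta\ge\pi(1-\zeta)/2$, then $F_j(\alpha)\ge1-\zeta/2-2e^{-j/8}\ge1/2+\epsilon$.

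Otherwise $\alpha_0\ge\zeta$. The density of $X$ is then at most $1/\alpha_0$ everywhere. It is at least $c\zeta/\alpha_0$ on $[0,\zeta]$, as one sees by restricting to $|Z_1|\le\zeta$. Therefore
$$\mathbf E\Delta(X/\alpha_2)\ge\frac{\alpha_2}{\alpha_0}\big(c\zeta^3-Ce^{-j/9}\big)\ge0,$$
and again $F_j(\alpha)\ge1/2+\epsilon$. ∎
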